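# A Short Proof and a Correction of the Kaplan–Tichatschke Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan and Tichatschke studied an auxiliary problem method for variational inequalities in Hilbert spaces. The operator is the sum of a single-valued operator $\mathcal F$ with a pseudo Dunn property and a maximal monotone operator $\mathcal Q$, which is approximated from step to step. We give a short proof of their convergence theorem, in which one inequality yields both the descent estimate and the identification of weak limit points. Compactness of $\mathcal F$ is relaxed to hemicontinuity, and local hemi-boundedness of $\mathcal Q$ is dropped. As printed, the theorem is false, because the iterates may leave the domain of $\mathcal Q$. We prove it under two domain conditions that the original proof uses tacitly, and we show that neither can be omitted. Both are automatic if the feasible set lies in the domain of $\mathcal Q$ or if $\mathcal Q$ is not approximated.

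**Key words:** Auxiliary problem principle; Monotone operators; Proximal point methods; Variational inequalities

**AMS subject classification:** 47H05, 49J40, 65K15, 90C48.

## 1. Introduction

Cohen's *auxiliary problem principle* [4, 5] replaces a variational inequality by a sequence of regularized problems in which the operator is frozen at the last iterate. Freezing only one summand of the operator leads to a scheme that also contains the proximal point method and the splitting algorithm of Lions and Mercier [10].

Let $K$ be a closed convex subset of a real Hilbert space $X$ with dual $X'$, and let $\mathcal F:X\to X'$ and $\mathcal Q:X\to2^{X'}$. For the problem

$$(P)\qquad \text{find } x^*\in K,\ q^*\in\mathcal Q(x^*):\quad \langle\mathcal F(x^*)+q^*,x-x^*\rangle\ge0\quad\forall x\in K,$$

Kaplan and Tichatschke [7] proposed the auxiliary problems

$$(P^k)\qquad\begin{aligned}&\text{find } x^{k+1}\in K:\\ &\langle\mathcal F(x^k)+\mathcal Q^k(x^{k+1})+\mathcal L^k(x^{k+1})-\mathcal L^k(x^k)\\&\qquad+\chi_k(\nabla h(x^{k+1})-\nabla h(x^k)),\,x-x^{k+1}\rangle\ge0\quad\forall x\in K.\end{aligned}$$

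Here $\mathcal Q^k$ approximates $\mathcal Q$, the operator $\mathcal L^k$ is monotone, and $h$ is convex and Gâteaux differentiable. Their main result [7, Theorem 1] asserts that the iterates are bounded and that their weak limit points solve $(P)$. Under further conditions it asserts weak and strong convergence.

The analysis in [7] builds on Zhu and Marcotte [16], Renaud and Cohen [13] and, most directly, Salmon, Nguyen and Strodiot [14]. The pseudo Dunn property was also studied by El Farouq [6], and later variants of the scheme appear in [8, 9]. Bùi and Combettes [2] give a concise Ljapunov analysis of Bregman forward-backward splitting. Their setting does not include a non-monotone $\mathcal F$, the non-symmetric terms $\mathcal L^k$ or the approximations $\mathcal Q^k$.

The theorem of [7] needs a correction. Its proof applies the pseudo Dunn property at the iterates, and a Minty-type lemma at their weak limit points, although both tools are available only on the domain $D(\mathcal Q)$. The Appendix shows that either gap can make the conclusion fail. We state what is missing as conditions (D1) and (D2) in Section 3, and we prove all three parts of the theorem under them. If $K\subset D(\mathcal Q)$, nothing has to be added to the hypotheses of [7].

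The proof differs from the original one as follows:

- The pseudo Dunn property forces $\mathcal F$ to grow at most linearly. All approximation errors therefore fit into one term. The five free parameters in the Appendix of [7], and the lemma on recursive inequalities used there, are not needed.
- The inequality that gives descent also identifies the weak limit points. Thus compact and monotone $\mathcal F$ need no separate treatment.
- Monotonicity along a segment replaces Lemma 1 of [7] and its hemi-boundedness hypothesis.
- We retain a term that [7] discards in the descent estimate. Strong convergence then takes one line.

The Ljapunov function is that of [7]. The other borrowed tools are the three-point identity of Chen and Teboulle [3], Minty's segment argument [11] (compare the treatment of principal sections in [1, Chapter II]), Opial's argument [12], and a standard bound by running maxima (compare [15]).

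Section 2 describes the problem and the method, Section 3 contains the proof, and Section 4 gives two short applications.

## 2. Proximal auxiliary problem method

We write $\|\cdot\|$ for the norms of both $X$ and $X'$, and $\mathcal N_K$ for the normal cone operator of $K$. Put $S=D(\mathcal Q)\cap K$. An element $q^*$ as in $(P)$ is called a *multiplier* of the solution $x^*$.

Fix $\gamma>0$ and operators $\mathcal L_y:X\to X'$, $y\in K$. For $y,z\in K$ set
$$e(y,z)=\mathcal F(y)-\mathcal L_y(y)-\mathcal F(z)+\mathcal L_y(z).$$
Call $y\in K$ *admissible* if, for all $z\in S$ and $q\in\mathcal Q(z)$,
$$\langle\mathcal F(z)+q,y-z\rangle\ge0\ \Longrightarrow\ \gamma\|e(y,z)\|^2\le\langle\mathcal F(z)+q+e(y,z),y-z\rangle.\tag{2.1}$$

**Assumption 1**

(i) *$K$ is non-empty, closed and convex;*

(ii) *$\mathcal Q$ is monotone and $S$ is convex;*

(iii) *$\mathcal Q+\mathcal N_K$ is maximal monotone;*

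(iv) *for $x,y\in S$, the function $t\mapsto\langle\mathcal F(x+t(y-x)),y-x\rangle$ is continuous on $[0,1]$;*

(v) *every $y\in S$ is admissible;*

(vi) *$(P)$ has a solution.*

The items are numbered as in [7] and are cited as (1-i), (1-ii), and so on. Item (1-v) is the pseudo Dunn condition of [7]. Two items are weaker than their originals:

- In (1-ii), [7] also requires $\mathcal Q$ to be maximal monotone and locally hemi-bounded on $S$. The latter means that, for distinct $x,y\in S$, the sets $\mathcal Q(x+t(y-x))$ are uniformly bounded for small $t>0$.
- In (1-iv), [7] requires $\mathcal F$ to be compact on $K$ or, alternatively, monotone, hemicontinuous and bounded. Either requirement implies ours. This holds whether "compact" means weak-to-strong continuous, or continuous and mapping bounded sets to relatively compact sets.

**The method.** *Choose $x^0\in K$. Given $x^k$, put $\mathcal L^k=\mathcal L_{x^k}$ and let $x^{k+1}$ solve $(P^k)$.*

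## 3. Convergence analysis

Let $\mathcal B:X\to X'$ be linear, continuous, symmetric and monotone. Write
$$|v|_{\mathcal B}=\langle\mathcal Bv,v\rangle^{1/2},\qquad D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle.$$
Then $|\cdot|_{\mathcal B}$ is a seminorm. A pair $(z,q)$ with $z\in S$ and $q\in\mathcal Q(z)$ is *approximable* if there are $w^k\in K\cap D(\mathcal Q^k)$ with
$$\varepsilon_k:=\|w^k-z\|+\|\mathcal Q^k(w^k)-q\|\to0.$$

**Assumption 2**

(i) *the $\mathcal L_y$ are monotone on $K$ and have a common Lipschitz constant $l$ there;*

(ii) *$D_h(y,x)\ge\langle\mathcal G(y)-\mathcal G(x),y-x\rangle$ on $K$, for some monotone $\mathcal G:X\to X'$;*

(iii) *$\nabla h$ is Lipschitz continuous on $K$;*

(iv) *$\mathcal Q^k$ is single-valued, and $\langle\mathcal Q^k(x)-\mathcal Q^k(y),x-y\rangle\ge|x-y|_{\mathcal B}^2$ on $K\cap D(\mathcal Q^k)$;*

(v) *$\frac12\tilde\chi|x-y|_{\mathcal B}^2+\langle\mathcal G(x)-\mathcal G(y),x-y\rangle\ge m\|x-y\|^2$ on $K$, for some $\tilde\chi,m>0$;*

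(vi) *$0<\underline\chi\le\chi_k\le\chi_{k+1}\le\overline\chi<\infty$;*

(vii) *$\mathcal Q^k+\mathcal L_y+\mathcal N_K+\chi_k\nabla h$ is maximal monotone for all $k$ and $y\in K$;*

(viii) *every $z\in S$ belongs to an approximable pair $(z,q)$;*

(ix) *some solution $x^*$ has a multiplier $q^*$ such that $(x^*,q^*)$ is approximable with $\sum_k\varepsilon_k<\infty$.*

This is Assumption 2 of [7], except that (2-ix) there requires the stronger $k^\alpha\varepsilon_k\to0$ with some $\alpha>1$. We also impose the parameter condition $4\gamma m\underline\chi>1$, $2\tilde\chi\overline\chi<1$ of [7] (see (3.7) and (A.8) there), written as
$$\delta:=\min\Big\{m-\frac1{4\gamma\underline\chi},\ \frac1{\overline\chi}-2\tilde\chi\Big\}>0.\tag{3.1}$$
By (2-ii) and (2-v),
$$D_h(y,x)\ge m\|y-x\|^2-\tfrac12\tilde\chi|y-x|_{\mathcal B}^2\qquad\forall x,y\in K.\tag{3.2}$$

REMARK 1. Each $(P^k)$ has exactly one solution. Indeed, (3.2) and $\chi_k\tilde\chi<1$ give
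$$\chi_k\langle\nabla h(x)-\nabla h(y),x-y\rangle=\chi_k\big(D_h(x,y)+D_h(y,x)\big)\ge2m\chi_k\|x-y\|^2-|x-y|_{\mathcal B}^2 .$$
By (2-i) and (2-iv), the operator in (2-vii) with $y=x^k$ is therefore strongly monotone. A maximal monotone, strongly monotone operator takes every value at exactly one point [1, Chapter II]. Problem $(P^k)$ asks for the point at which this operator takes the value $\mathcal L^k(x^k)+\chi_k\nabla h(x^k)-\mathcal F(x^k)$.

The two domain conditions are:

**(D1)** *$x^k$ is admissible for all large $k$;*

**(D2)** *every weak limit point of $\{x^k\}$ lies in $D(\mathcal Q)$.*

In [7], the first is used to derive (A.6), and the second to apply Lemma 1 in the proof of Lemma 3. By (1-v), condition (D1) holds if $x^k\in D(\mathcal Q)$ for large $k$. Both conditions hold if $S$ is closed and contains every $K\cap D(\mathcal Q^k)$, and in particular if $K\subset D(\mathcal Q)$.

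In the following lemmas, Assumptions 1 and 2, (3.1) and (D1) are in force. After discarding finitely many iterates, we may suppose that every $x^k$ is admissible. Put $d^k=x^{k+1}-x^k$.

LEMMA 1. *There is $c>0$ such that $\|\mathcal F(y)\|\le c(1+\|y\|)$ for all admissible $y$.*

*Proof.* Take a solution $x^*$ with multiplier $q^*$, and put $g=\mathcal F(x^*)+q^*$ and $e=e(y,x^*)$. By (2.1),
$$\gamma\|e\|^2\le(\|g\|+\|e\|)\|y-x^*\|,$$
so $\|e\|\le\max\{\|g\|,2\|y-x^*\|/\gamma\}$. Now use $\|\mathcal F(y)\|\le\|\mathcal F(x^*)\|+\|e\|+l\|y-x^*\|$. □

LEMMA 2. *Let $(z,q)$ be approximable with errors $\varepsilon_k$. Put*
$$s_k=\langle\mathcal F(z)+q,x^k-z\rangle,\qquad e^k=e(x^k,z),\qquad b_k=|x^k-z|_{\mathcal B}^2,$$
$$p_k=\langle\nabla h(x^{k+1})-\nabla h(x^k),z-x^{k+1}\rangle .$$
*There is a constant $C>0$ such that, with $r_k=C\varepsilon_k(1+\|x^k\|+\|x^{k+1}\|)$,*
$$s_{k+1}+\langle e^k,x^{k+1}-z\rangle+b_{k+1}\le\chi_kp_k+r_k\tag{3.3}$$
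*for all $k$. Consequently, whenever $s_k\ge0$,*
$$s_{k+1}-s_k+\gamma\|e^k\|^2+\langle e^k,d^k\rangle+b_{k+1}\le\chi_kp_k+r_k.\tag{3.4}$$

*Proof.* Let
$$a^k=\mathcal F(x^k)+\mathcal L^k(x^{k+1})-\mathcal L^k(x^k)+\chi_k(\nabla h(x^{k+1})-\nabla h(x^k)).$$
Testing $(P^k)$ with $w^k$ and using (2-iv), we get
$$\langle a^k+\mathcal Q^k(w^k)+\mathcal B(x^{k+1}-w^k),\,x^{k+1}-w^k\rangle\le0.$$
By Lemma 1 and the Lipschitz conditions, both factors have norm $O(1+\|x^k\|+\|x^{k+1}\|)$. Each changes by $O(\varepsilon_k)$ when $w^k$ and $\mathcal Q^k(w^k)$ are replaced by $z$ and $q$. Hence, for a suitable $C$,
$$\langle a^k+q,x^{k+1}-z\rangle+b_{k+1}\le r_k.$$
Substitute
$$a^k+q=[\mathcal F(z)+q]+e^k+[\mathcal L^k(x^{k+1})-\mathcal L^k(z)]+\chi_k[\nabla h(x^{k+1})-\nabla h(x^k)].$$
The $\mathcal L^k$-term contributes a non-negative amount by monotonicity, and (3.3) follows. If $s_k\ge0$, then (2.1) gives $\gamma\|e^k\|^2\le s_k+\langle e^k,x^k-z\rangle$. Adding this to (3.3) yields (3.4). □

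We use Lemma 2 twice, first at a solution and then at an arbitrary approximable pair.

LEMMA 3. *Let $(x^*,q^*)$ be as in (2-ix). Then $\{x^k\}$ is bounded, $d^k\to0$, $|x^k-x^*|_{\mathcal B}\to0$, and the sequence*
$$\Gamma_k(x^*)=D_h(x^*,x^k)+\tilde\chi|x^k-x^*|_{\mathcal B}^2+\chi_k^{-1}\langle\mathcal F(x^*)+q^*,x^k-x^*\rangle$$
*converges.*

*Proof.* Take $(z,q)=(x^*,q^*)$ in Lemma 2 and write $\Gamma_k=\Gamma_k(x^*)$. All $s_k$ are non-negative, so (3.4) applies, and $\Gamma_k\ge m\|x^k-x^*\|^2$ by (3.2). Expanding the definition of $D_h$, and then using (3.2) and $\frac12|d^k|_{\mathcal B}^2\le b_k+b_{k+1}$, we find
$$\begin{aligned}p_k&=D_h(x^*,x^k)-D_h(x^*,x^{k+1})-D_h(x^{k+1},x^k)\\&\le D_h(x^*,x^k)-D_h(x^*,x^{k+1})-m\|d^k\|^2+\tilde\chi(b_k+b_{k+1}).\end{aligned}$$
Insert this in (3.4) and divide by $\chi_k$. Since $\gamma\|e^k\|^2+\langle e^k,d^k\rangle\ge-\|d^k\|^2/(4\gamma)$ and $s_{k+1}/\chi_{k+1}\le s_{k+1}/\chi_k$, we obtain
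$$\Gamma_{k+1}+\Big(m-\frac1{4\gamma\chi_k}\Big)\|d^k\|^2+\Big(\frac1{\chi_k}-2\tilde\chi\Big)b_{k+1}\le\Gamma_k+\frac{r_k}{\underline\chi}.\tag{3.5}$$
Both coefficients in parentheses are at least $\delta>0$.

Let $M_n=\max_{k\le n}\|x^k-x^*\|$. Summing (3.5) up to the index at which this maximum is attained gives
$$mM_n^2\le\Gamma_0+C'(1+M_n)\sum_k\varepsilon_k,$$
with $C'$ independent of $n$. Thus $\{x^k\}$ is bounded, and so $\sum_kr_k<\infty$. By (3.5), the sequence $\Gamma_n-\sum_{k<n}r_k/\underline\chi$ is non-increasing and bounded below, so $\Gamma_n$ converges. Summing (3.5) also gives $\sum_k(\|d^k\|^2+b_{k+1})<\infty$. □

LEMMA 4. *Let $\bar x$ be a weak limit point of $\{x^k\}$. Then*
$$\langle\mathcal F(z)+q,z-\bar x\rangle\ge0\quad\text{for every approximable pair }(z,q).\tag{3.6}$$
*If $\bar x\in D(\mathcal Q)$, then $\bar x$ solves $(P)$.*

*Proof.* Suppose that $\sigma=\langle\mathcal F(z)+q,\bar x-z\rangle>0$, and apply Lemma 2 to $(z,q)$. By Lemmas 1 and 3, $\{e^k\}$ is bounded, and $d^k$, $p_k$, $r_k$ tend to zero. Along a subsequence with $x^k\rightharpoonup\bar x$, both $s_k$ and $s_{k+1}$ tend to $\sigma$. So (3.4) eventually applies and gives $e^k\to0$ along this subsequence. Then (3.3) gives $\sigma\le0$, a contradiction. This proves (3.6).

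Now let $\bar x\in D(\mathcal Q)$. Since $K$ is weakly closed, $\bar x\in S$. Take any $v\in S$ and $\xi\in(\mathcal Q+\mathcal N_K)(v)$. For $0<t<1$, the point $z=\bar x+t(v-\bar x)$ lies in $S$, so it belongs to an approximable pair $(z,q)$. Both $z-\bar x$ and $v-z$ are positive multiples of $v-\bar x$. Hence (3.6) and the monotonicity of $\mathcal Q+\mathcal N_K$ give
$$0\le\langle\mathcal F(z)+q,v-\bar x\rangle\le\langle\mathcal F(z)+\xi,v-\bar x\rangle.$$
Letting $t\to0$ in the last expression, we get $\langle\mathcal F(\bar x)+\xi,v-\bar x\rangle\ge0$. By maximality, $-\mathcal F(\bar x)\in(\mathcal Q+\mathcal N_K)(\bar x)$, which means that $\bar x$ solves $(P)$. □

THEOREM 1. *Under Assumptions 1 and 2 and (3.1), each $(P^k)$ is uniquely solvable. If (D1) holds as well, then:*

(i) *The sequence $\{x^k\}$ is bounded. Its weak limit points all solve $(P)$ if and only if (D2) holds.*

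(ii) *Suppose also that (D2) holds, that every solution has the property in (2-ix), and that $\nabla h$ is weak-to-weak sequentially continuous on $K$. Then $\{x^k\}$ converges weakly to a solution $x^*$.*

(iii) *If, in the situation of* (ii), *$\langle\mathcal G(x^k)-\mathcal G(x^*),x^k-x^*\rangle\to0$, then $x^k\to x^*$ strongly.*

*In particular, Theorem 1 of [7] holds as stated there whenever $K\subset D(\mathcal Q)$.*

*Proof.* Solvability is Remark 1. Part (i) follows from Lemmas 3 and 4, since every solution lies in $D(\mathcal Q)$.

For (ii), let $u$ and $v$ be weak limit points. Both are solutions, so Lemma 3 applies to each. It gives $|x^k-u|_{\mathcal B}\to0$ and $|x^k-v|_{\mathcal B}\to0$, hence $|u-v|_{\mathcal B}=0$. It also shows that $\ell=\lim_k(\Gamma_k(u)-\Gamma_k(v))$ exists.

Pass to a subsequence with $x^k\rightharpoonup v$. The last term of $\Gamma_k(v)$ tends to zero, and that of $\Gamma_k(u)$ is non-negative. Therefore, by (3.2),
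$$\ell\ge\lim\big[h(u)-h(v)-\langle\nabla h(x^k),u-v\rangle\big]=D_h(u,v)\ge m\|u-v\|^2.$$
Exchanging $u$ and $v$ gives $-\ell\ge m\|u-v\|^2$, so $u=v$. A bounded sequence with only one weak limit point converges weakly.

For (iii), Lemma 3 and (2-v) yield
$$m\|x^k-x^*\|^2\le\tfrac12\tilde\chi|x^k-x^*|_{\mathcal B}^2+\langle\mathcal G(x^k)-\mathcal G(x^*),x^k-x^*\rangle\to0.\qquad\square$$

Theorem 2 of [7] concerns the method without approximation. In it, $\mathcal Q^k(x^{k+1})$ in $(P^k)$ is replaced by some $q^{k+1}\in\mathcal Q(x^{k+1})$. Conditions (2-iv) and (2-vii) are imposed on $\mathcal Q$ itself, the former for all choices of values. Conditions (2-viii) and (2-ix) are deleted. Here no correction is needed.

THEOREM 2. *For the method without approximation, under Assumption 1, Assumption 2 so modified, and (3.1), conditions (D1) and (D2) hold automatically. Theorem 1 remains valid, with the reference to (2-ix) deleted.*

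*Proof.* Since $x^k\in S$ for $k\ge1$, (D1) holds. The preceding proofs apply to every pair $z\in S$, $q\in\mathcal Q(z)$, with $w^k=z$, $\varepsilon_k=0$, and $q$ in place of $\mathcal Q^k(w^k)$. Only (D2) remains to be checked.

Put $T=\mathcal Q+\mathcal N_K$ and let $\bar x$ be a weak limit point. Since $\bar x\in K$, (3.6) gives $\langle\mathcal F(z)+\xi,z-\bar x\rangle\ge0$ whenever $\xi\in T(z)$. Identify $X'$ with $X$. By Minty's theorem [11], for each $\lambda>0$ there are $z_\lambda\in S$ and $\xi_\lambda\in T(z_\lambda)$ with $z_\lambda+\lambda\xi_\lambda=\bar x$. For this pair the inequality reads $\|\xi_\lambda\|^2\le-\langle\mathcal F(z_\lambda),\xi_\lambda\rangle$. By Lemma 1,
$$\|\xi_\lambda\|\le\|\mathcal F(z_\lambda)\|\le c(1+\|\bar x\|+\lambda\|\xi_\lambda\|).$$
Thus $\xi_\lambda$ stays bounded as $\lambda\to0$, and $z_\lambda\to\bar x$ strongly. Any weak limit point $\xi$ of $\xi_\lambda$ satisfies $\langle\eta-\xi,v-\bar x\rangle\ge0$ for all $\eta\in T(v)$. By maximality, $\xi\in T(\bar x)$, so $\bar x\in D(\mathcal Q)$. □

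## 4. Applications

### 4.1. THE SPLITTING ALGORITHM

Identify $X'$ with $X$ and let Assumption 1 hold with $\mathcal L_y=0$. Take $h=\frac12\|\cdot\|^2$, $\mathcal G=\frac12\mathcal I$, $\mathcal B=0$, $m=\frac12$, $\chi_k=1/\tau$ and $\tilde\chi=\tau/4$. The method without approximation becomes
$$x^{k+1}=\big(\mathcal I+\tau(\mathcal Q+\mathcal N_K)\big)^{-1}\big(x^k-\tau\mathcal F(x^k)\big).$$
By Theorem 2, it converges weakly to a solution for $0<\tau<2\gamma$. The operator $\mathcal F$ need not be monotone, compact or weakly continuous.

### 4.2. WEAK REGULARIZATION

Let $X$ be compactly embedded in a Hilbert space $H$, as in the elasticity problem of [7, Section 4.3]. Take $h=\frac12\|\cdot\|_H^2$ and $\mathcal G=\frac12\nabla h$. Then $\nabla h$ is weakly continuous, and $x^k\rightharpoonup x^*$ implies
$$\langle\mathcal G(x^k)-\mathcal G(x^*),x^k-x^*\rangle=\tfrac12\|x^k-x^*\|_H^2\to0.$$
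So, under the remaining hypotheses of Theorem 1(ii), the iterates converge strongly in $X$.

## Appendix

*Neither (D1) nor (D2) can be omitted.* Let $X=K=\mathbb R$ and $\kappa\in\{0,1\}$. Put
$$\mathcal Q=\mathcal N_{[-1,1]},\qquad\mathcal F(x)=-\kappa\max\{x-1,0\},\qquad\mathcal Q^0\equiv-1,\qquad\mathcal Q^k\equiv0\quad(k\ge1).$$
Take $\mathcal L_y=0$, $\mathcal B=0$, $h(x)=x^2/2$, $\mathcal G(x)=x/2$, $m=\frac12$, $\tilde\chi=\frac14$ and $\gamma=\chi_k=\underline\chi=\overline\chi=1$.

All hypotheses of [7, Theorem 1] hold in their original form:

- The operator $\mathcal Q=\mathcal Q+\mathcal N_K$ is maximal monotone, and $S=[-1,1]$ is convex. Since $\mathcal Q=\{0\}$ on $(-1,1)$, it is locally hemi-bounded in the sense recalled in Section 2.
- The operator $\mathcal F$ is continuous on $\mathbb R$, hence compact. It vanishes on $S$, so (2.1) is a tautology for $y\in S$, and the solution set is $S$.
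- Conditions (2-i)–(2-vii) and (3.1) are immediate.
- Conditions (2-viii) and (2-ix) hold at every $z\in S$, with $q=0$, $w^k=z$ and $\varepsilon_k=0$ for $k\ge1$.

Problem $(P^k)$ reads $x^{k+1}=x^k-\mathcal F(x^k)-\mathcal Q^k(x^{k+1})$. Starting from $x^0=1\in S$, we obtain
$$x^k=1+(1+\kappa)^{k-1}\qquad(k\ge1).$$

For $\kappa=0$, every real number is admissible, so (D1) holds. The iterates converge to $2$, which is not a solution.

For $\kappa=1$, there are no limit points, so (D2) holds. The iterates are unbounded.

In both cases conclusion (i) of [7, Theorem 1] fails.

## References

1. Brézis, H. (1973), *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam.
2. Bùi, M.N. and Combettes, P.L. (2021), Bregman forward-backward operator splitting. *Set-Valued Var. Anal.* 29: 583–603; arXiv:1908.03878.
3. Chen, G. and Teboulle, M. (1993), Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3: 538–543.
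4. Cohen, G. (1980), Auxiliary problem principle and decomposition of optimization problems. *JOTA* 32: 277–305.
5. Cohen, G. (1988), Auxiliary problem principle extended to variational inequalities. *JOTA* 59: 325–333.
6. El Farouq, N. (2001), Pseudomonotone variational inequalities: convergence of the auxiliary problem method. *JOTA* 111.
7. Kaplan, A. and Tichatschke, R. (2000), Auxiliary problem principle and proximal point methods. *J. Global Optim.* 17: 201–224.
8. Kaplan, A. and Tichatschke, R. (2004), Extended auxiliary problem principle to variational inequalities involving multi-valued operators. *Optimization* 53: 223–252.
9. Langenberg, N., Convergence analysis of an extended auxiliary problem principle for solving variational inequalities. Technical report, University of Trier.
10. Lions, P.-L. and Mercier, B. (1979), Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16: 964–979.
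11. Minty, G.J. (1962), Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29: 341–346.
12. Opial, Z. (1967), Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* 73: 591–597.
13. Renaud, A. and Cohen, G. (1997), An extension of the auxiliary problem principle to nonsymmetric auxiliary operators. *ESAIM: COCV* 2: 281–306.
14. Salmon, G., Nguyen, V.H. and Strodiot, J.J. (2000), Coupling the auxiliary problem principle and epiconvergence theory to solve general variational inequalities. *JOTA* 104: 629–657.
15. Schmidt, M., Le Roux, N. and Bach, F. (2011), Convergence rates of inexact proximal-gradient methods for convex optimization. *Advances in Neural Information Processing Systems* 24.
16. Zhu, D.L. and Marcotte, P. (1996), Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities. *SIAM J. Optim.* 6: 714–726.
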